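# A SHORT PROOF OF THE REPRESENTATION THEOREM FOR EDGE EXCHANGEABLE NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Crane and Dempsey showed that every edge exchangeable network is a unique mixture of networks with independent, identically distributed edges. Earlier proofs give the vertices continuous random labels, apply de Finetti's theorem on an uncountable space, and then recover a discrete model from the atoms of a random measure. We avoid this detour by letting the odd-numbered edges name the vertices. Written in these names, the even-numbered edges form an exchangeable sequence in a countable alphabet. Its limiting frequencies, which exist by a second moment calculation, give both the representation and its uniqueness. The proof assumes no representation theorem, and it covers directed and undirected edges of any finite arity, with or without blips.

## 1. INTRODUCTION

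An edge exchangeable network would be an ordinary exchangeable sequence of edges if only its vertices had names. The obvious names do not serve. If the vertices are numbered as they appear, then the first edge always contains vertex 1, and exchangeability is in general lost. The characterization of Crane and Dempsey (2016, Theorems 4.2 and A.2) therefore turns on one question:

> *How can the vertices be named without disturbing the symmetry among the edges?*

The usual answer, which goes back to Aldous (1985), is to name them by independent uniform points of $[0,1]$. The theorem, however, concerns distributions on a countable set, so these continuous names must afterwards be removed.

Our answer is to number the vertices as they appear *among the odd edges*, and then to look only at the even edges. Permuting the even edges changes no name. A vertex left without a name almost surely lies in just one edge, so it needs none. Finally, the even edges alone have the same law as the whole network.

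Sections 2 and 3 give the definitions and state the theorem. Section 4 compares the argument with earlier ones, and Section 5 contains the proofs. Beyond basic measure theory, we use only the completeness of $L^2$ and the law of large numbers for independent trials.

## 2. EDGE-LABELED NETWORKS

Write $\mathbb N=\{1,2,\ldots\}$. Fix a nonempty set $K\subseteq\mathbb N$ of permitted arities, and fix whether edges are directed or undirected. An *edge* over a set $\mathcal P$ is a tuple (directed case) or multiset (undirected case) of elements of $\mathcal P$ whose size lies in $K$. Repeated entries are allowed.

**Definition 2.1** (Edge-labeled network). *An* edge-labeled network *is a sequence of edges indexed by $\mathbb N$, taken up to bijective renaming of the vertices that occur in it.*

For distinct $i_1,\ldots,i_n$, let $\mathcal E[i_1,\ldots,i_n]$ be the finite network formed by these edges of $\mathcal E$, in this order. It has countably many possible values. The space of networks carries the $\sigma$-field generated by the restrictions $\mathcal E[1,\ldots,n]$.

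**Definition 2.2** (Edge exchangeability). *A random network $\mathcal Y$ is* edge exchangeable *if its law is unchanged by permuting the edge labels. Equivalently,*

$$\mathcal Y[i_1,\ldots,i_n]=_{\mathcal D}\mathcal Y[1,\ldots,n]\qquad\text{for all $n$ and all distinct }i_1,\ldots,i_n.\tag{1}$$

## 3. CHARACTERIZATION OF EDGE EXCHANGEABLE NETWORKS

3.1. **Networks with independent edges.** A *symbol* is an edge over $\mathbb Z$, taken up to bijective renaming of the nonpositive integers. The set $\mathcal S$ of symbols is countable. For undirected binary edges, the symbols are

$$\{i,j\},\qquad\{0,i\},\qquad\{0,0\},\qquad\{-1,0\}\qquad(i,j\geq1).$$

A sequence of symbols $x=(x_1,x_2,\ldots)$ defines a network $\mathcal E_x$. A positive label denotes the same vertex wherever it occurs. A nonpositive label $a$ in $x_n$ denotes a vertex $(n,a)$ that is *private* to edge $n$.

Let $\mathcal F$ be the simplex of probability vectors $f=(f_s)_{s\in\mathcal S}$. Its Borel $\sigma$-field for the $\ell^1$ metric is generated by the coordinates. Let $\epsilon_f$ be the law of $\mathcal E_X$ when $X_1,X_2,\ldots$ are independent and identically distributed (i.i.d.) according to $f$. The probability of a given restriction to $k$ edges is a sum of products $f_{s_1}\cdots f_{s_k}$, so $\epsilon_f$ is measurable in $f$. For every probability measure $\phi$ on $\mathcal F$, the mixture

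$$\epsilon_\phi(\cdot)=\int\epsilon_f(\cdot)\,\phi(df)$$

clearly satisfies (1).

3.2. **Ranking.** The *weight* of a label $i\geq1$ is $w_i(f)=\sum_{s\ni i}f_s$. Put $V(f)=\{i:w_i(f)>0\}$, and call $f$ *ranked* if $w_1(f)\geq w_2(f)\geq\cdots$.

An injection $\rho:V(f)\to\mathbb N$ acts on the positive entries of symbols and carries $f$ to a *relabeling* $\rho f$. Since $\epsilon_{\rho f}=\epsilon_f$, a uniqueness statement requires a choice of one representative among the relabelings of $f$.

**Definition 3.1** (Ranking rule). *A* ranking rule *is a Borel map $f\mapsto f^\downarrow$ such that $f^\downarrow$ is a ranked relabeling of $f$ and $(\rho f)^\downarrow=f^\downarrow$ for every relabeling $\rho f$. Its range is $\mathcal F^\downarrow=\{f:f^\downarrow=f\}$.*

One such rule takes the lexicographically greatest ranked relabeling, as we verify in Section 5.3. Fix any ranking rule.

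3.3. **The representation.**

**Theorem 3.2** (Crane and Dempsey). *For every edge exchangeable network $\mathcal Y$ there is exactly one probability measure $\phi$ on $\mathcal F^\downarrow$ such that $\mathcal Y\sim\epsilon_\phi$.*

A network is *blip-free* if none of its edges occurs exactly once. Let $\mathcal F_1$ consist of those $f$ supported on symbols with only positive entries.

**Corollary 3.3.** *If $\mathcal Y$ is also blip-free with probability 1, then $\phi$ is concentrated on $\mathcal F_1$.*

Theorem A.2 of Crane and Dempsey (2016) is the undirected case of Theorem 3.2 with $K=\{2\}$. Their Theorem 4.2 is the directed case of Corollary 3.3 with $K=\mathbb N$. The case $K=\{1\}$ is the paintbox theorem of Kingman (1978). No moment condition on the arity is needed.

**Remark 3.4.** Crane and Dempsey break a tie $w_i=w_{i+1}$ by comparing the masses of loops and of edges to later labels. This can leave a choice. Put mass $1/4$ on each of $\{1,1\},\{1,2\},\{1,3\},\{2,4\}$. Their comparison does not separate labels 3 and 4, and exchanging these labels changes $f$ but not $\epsilon_f$. For uniqueness, only one of the two vectors may belong to $\mathcal F^\downarrow$. Definition 3.1 makes this requirement explicit, and Theorem 3.2 holds for every convention that meets it.

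## 4. DISCUSSION OF OTHER APPROACHES

4.1. **Uniform labels.** The proof of Crane and Dempsey (2016) adapts Aldous's (1985) proof of Kingman's theorem. So do the extensions to relational structures by Crane and Dempsey (2019) and to trait allocations by Campbell, Cai and Broderick (2018). The shortest version we know is that of Janson (2018, Section 4.1), which treats existence. The route has four steps.

1. Give the vertices independent uniform labels in $[0,1]$.
2. Apply de Finetti's theorem for Borel spaces to obtain a random measure on edges over $[0,1]$.
3. Show that only countably many points have positive probability of lying in an edge, and that almost surely no other point lies in two sampled edges.
4. Enumerate those points, measurably in the random measure, and push the measure forward to $\mathcal S$.

The first two steps are quick if the general de Finetti theorem is granted. They give a representation by measures on an uncountable space, and the last two steps are needed to reach the simplex $\mathcal F$.

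The proof below passes directly to $\mathcal S$, so it has no atoms to locate or enumerate. It needs de Finetti's theorem only for a countable alphabet, where the theorem is a short calculation that we include. It also produces the random element of $\mathcal F$ as an explicit vector of frequencies, from which uniqueness follows by the law of large numbers.

4.2. **Sources of the ingredients.** Setting aside an infinite part of the index set as a reference is a familiar device for exchangeable arrays (Aldous, 1985; Kallenberg, 2005), and Forman, Haulk and Pitman (2018) use a version of it for hierarchies. Numbering in order of appearance is standard for partitions (Pitman, 1995) and underlies the canonical selection function of Crane and Dempsey (2016). Step 2 below is a recurrence argument in the manner of Poincaré. Step 3 is the mean square argument of de Finetti (1937), together with the comparison of sampling with and without replacement used by Diaconis and Freedman (1980). Identifying the mixing measure through limiting frequencies follows Kingman (1978) and the signature of Crane and Dempsey (2016).

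Our contribution is the reduction in Steps 1 and 2, in which one half of the network names the vertices of the other. We have not seen it used for this theorem.

## 5. PROOF OF MAIN THEOREM

5.1. **Proof of Theorem 3.2.**

*Step 1: The odd edges name the vertices.* Suppose first that the edges are directed. Read edges $1,3,5,\ldots$ of $\mathcal Y$, each from left to right, and name the vertices $1,2,\ldots$ as they are first met. Let $Z_n\in\mathcal S$ be edge $2n$, with named vertices replaced by their names and distinct unnamed vertices replaced by distinct nonpositive integers. This is a measurable function of $\mathcal Y$, being the eventual value of the same construction applied to $\mathcal Y[1,\ldots,N]$ as $N\to\infty$.

Permuting the even edges changes no name, and so merely permutes the $Z_n$. Hence $Z=(Z_1,Z_2,\ldots)$ is exchangeable.

If the edges are undirected, first order the entries of each edge uniformly at random, independently. This operation commutes in law with restricting and permuting edges, so it gives a directed edge exchangeable network. Construct $Z$ from that network and erase the order within each symbol. In both cases $Z$ is exchangeable, and its law is determined by that of $\mathcal Y$.

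*Step 2: Unnamed vertices are private.* For $m\geq2$, let $A_m$ be the event that edges $1$ and $m$ share a vertex lying in none of the edges $2,\ldots,m-1$. Each vertex of edge 1 accounts for at most one $m$, so only finitely many $A_m$ occur. By bounded convergence, $\operatorname{pr}(A_m)\to0$.

For distinct even $i$ and $j$, apply (1) to the list $i,1,3,\ldots,2k-1,j$. This gives

$$\operatorname{pr}(\text{edges $i$ and $j$ share an unnamed vertex})\leq\operatorname{pr}(A_{k+2})\longrightarrow0\qquad(k\to\infty).$$

Almost surely, then, every unnamed vertex lies in just one edge, and $\mathcal E_Z$ is exactly the network formed by the even edges of $\mathcal Y$. By (1),

$$\mathcal E_Z=_{\mathcal D}\mathcal Y.\tag{2}$$

*Step 3: Existence.* For $s\in\mathcal S$, let $F^{(n)}_s$ be the proportion of $Z_1,\ldots,Z_n$ equal to $s$. Put $p_s=\operatorname{pr}(Z_1=s)$ and $q_s=\operatorname{pr}(Z_1=Z_2=s)$. For $m\leq n$, exchangeability gives $E(F_s^{(m)}F_s^{(n)})=q_s+(p_s-q_s)/n$, and therefore

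$$E\big(F^{(m)}_s-F^{(n)}_s\big)^2=(p_s-q_s)\Big(\frac1m-\frac1n\Big).$$

So $F_s^{(n)}$ converges in $L^2$ to some $F_s\geq0$ with mean $p_s$. Passing to the limit in finite sums shows that $\sum_sF_s\leq1$ almost surely. This sum has mean $\sum_sp_s=1$, so $F=(F_s)_{s\in\mathcal S}$ lies in $\mathcal F$ almost surely.

Next,

$$E\big(F^{(n)}_{s_1}\cdots F^{(n)}_{s_k}\big)=n^{-k}\sum_{i_1,\ldots,i_k\leq n}\operatorname{pr}(Z_{i_1}=s_1,\ldots,Z_{i_k}=s_k).$$

All but a fraction of at most $\binom k2/n$ of the terms have distinct indices, and these terms are equal by exchangeability. The factors on the left lie in $[0,1]$ and converge in $L^2$. Letting $n\to\infty$ yields

$$E(F_{s_1}\cdots F_{s_k})=\operatorname{pr}(Z_1=s_1,\ldots,Z_k=s_k).$$

Thus $Z$ has the law of an i.i.d. sample from the random vector $F$. By (2) and $\epsilon_F=\epsilon_{F^\downarrow}$, we have $\mathcal Y\sim\epsilon_\phi$, where $\phi$ is the law of $F^\downarrow$.

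*Step 4: Uniqueness.* Suppose that $\mathcal Y\sim\epsilon_\psi$ for a probability measure $\psi$ on $\mathcal F^\downarrow$. The measure $\phi$ just constructed depends only on the law of $\mathcal Y$. We may therefore compute it from $\mathcal Y=\mathcal E_X$, where $f\sim\psi$ and the $X_n$ are i.i.d. from $f$, given $f$.

Almost surely, every positive label in $X$ belongs to $V(f)$, and every label in $V(f)$ occurs in an odd edge. Private vertices of even edges occur in no odd edge. The names of Step 1 thus define a random injection $\rho:V(f)\to\mathbb N$ with

$$Z_n=\rho X_{2n}\qquad\text{for all }n.$$

By the strong law of large numbers, the frequency of every symbol $s$ in $X_2,X_4,\ldots$ almost surely tends to $f_s$. Renaming the symbols by $\rho$, we get $F=\rho f$ almost surely. Hence $F^\downarrow=f^\downarrow=f$ almost surely, and $\phi=\psi$. ∎

5.2. **Proof of Corollary 3.3.** Realize $\mathcal Y$ as $\mathcal E_X$, with $f\sim\phi$ and the $X_n$ i.i.d. from $f$, given $f$. If $X_1$ has a nonpositive entry, then edge 1 has a private vertex and occurs exactly once. By hypothesis this has probability zero. So $\phi$-almost every $f$ gives zero mass to symbols with a nonpositive entry. ∎

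5.3. **A ranking rule.** We finish by checking that the rule described after Definition 3.1 is well defined and Borel. This is a deterministic fact about the parameter space.

Each symbol has finitely many entries, so $w_i(f)\to0$ as $i\to\infty$ by dominated convergence. The labels in $V(f)$ can therefore be listed by decreasing weight, with ties in their original order, and each class of tied labels is finite. Relabeling in this order is a Borel operation, so we may assume that $f$ is ranked.

The ranked relabelings of $f$ are then the vectors $\pi f$ with $\pi\in G_f$, where $G_f$ is the group of permutations of $\mathbb N$ that preserve weights and fix all labels of weight zero. This group is a product of finite symmetric groups and so is compact. Enumerate $\mathcal S$ as $s_1,s_2,\ldots$. Each coordinate $(\pi f)_{s_j}$ depends on only finitely many factors of the product, and so is continuous in $\pi$.

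Maximize the first coordinate over $G_f$, then the second among the maximizers, and so on. The resulting nested nonempty compact sets have a common point, which gives the lexicographically greatest ranked relabeling $f^\downarrow$. It depends only on the set of relabelings of $f$, so $(\rho f)^\downarrow=f^\downarrow$.

Finally, the first $m$ coordinates of $f^\downarrow$ are the lexicographic maximum of $((\pi f)_{s_1},\ldots,(\pi f)_{s_m})$ over $\pi\in G_f$. Only finitely many factors matter, so this maximum is attained by a permutation that moves finitely many labels. There are countably many such permutations of $\mathbb N$. For each of them, the condition $\pi\in G_f$ and the map $f\mapsto\pi f$ are Borel in $f$. Hence $f\mapsto f^\downarrow$ is Borel. ∎
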